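# ESTIMATING THE ERROR DISTRIBUTION FUNCTION FROM RESIDUALS OF M-ESTIMATORS OVER NONCONVEX FUNCTION CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical distribution function of in-sample residuals in regression with i.i.d. errors that are independent of the covariates. The regression estimator is an exact global minimizer of a convex loss over a class that need not be convex, with an arbitrary penalty and a fixed rule for ties. For i.i.d. covariates, bounded classes and a Hölder error density, we bound the remainder of the usual linear expansion by the complexity of the regression class, rather than that of the associated indicator functions. If the error density is Lipschitz, centered least squares residuals then have the classical expansion for every bounded Donsker class containing the regression function, under moment conditions on the errors and their hazard rates. For Hölder balls in $m$ variables, smoothness $s>m/2$ suffices and the moment conditions reduce to a finite variance. When $s\le m$, this cannot be deduced from the class and the rate of convergence alone. For normal errors we give a bound that holds for every design and involves no entropy.

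## 1. Introduction and Main Results

Suppose we observe
$$Y_j=r(X_j)+\varepsilon_j,\qquad j=1,\dots,n.$$
The covariates take values in a measurable space. The errors are i.i.d., independent of the covariates, and have distribution function $F$. Throughout, $F$ has a density $f$ that is Hölder with exponent $\xi\in(0,1]$, and hence bounded. Let $\hat r$ be an estimator computed from all the data. Put $\Delta_j=\hat r(X_j)-r(X_j)$, so that the residuals are $\hat\varepsilon_j=\varepsilon_j-\Delta_j$, and set
$$R_n(t)=\sum_{j=1}^n\big(\mathbf 1[\hat\varepsilon_j\le t]-\mathbf 1[\varepsilon_j\le t]-f(t)\Delta_j\big).$$
We ask for which estimators
$$\sup_{t\in\mathbb R}|R_n(t)|=o_p(n^{1/2}).\tag{1.1}$$
Let $\hat F$ be the empirical distribution function of the residuals centered at their average, $F_n$ that of the errors, and $\bar\varepsilon$ the average error. Suppose the errors have mean zero and finite variance and $\sum_j|\Delta_j|^{1+\xi}=o_p(n^{1/2})$. Then (1.1) is equivalent to
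$$\sup_{t\in\mathbb R}|\hat F(t)-F_n(t)-f(t)\bar\varepsilon|=o_p(n^{-1/2});\tag{1.2}$$
see Lemma 4. A functional central limit theorem for $\hat F$ follows at once from (1.2).

Müller, Schick and Wefelmeyer (2009) obtained this expansion for the uncentered residuals of a local polynomial smoother, with $m$ covariates and a regression function of smoothness $s>3m/2$. Related results are in Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). These proofs place the indicators $\mathbf 1[\varepsilon\le t+a(X)]$, with $a$ the estimation error or its leading term, in a Donsker class. In Müller, Schick and Wefelmeyer (2007, 2009) the function $a$ must belong to a class $\mathscr A$ with
$$\int_0^1\sqrt{\log N_{[\,]}(\eta^2,\mathscr A,L_1(G))}\,d\eta<\infty,\tag{1.3}$$
where $G$ is the covariate distribution. For Hölder balls this calls for $s>m$, although the balls themselves are Donsker for $s>m/2$.

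A similar gap occurs in linear models with $p$ parameters. Chen and Lockhart (2001) treat arbitrary designs when $p^3\log^2p=o(n)$, while the bias found by Mammen (1996) matters only when $p^2$ reaches the order of $n$. Chatterjee, Gupta and Lahiri (2015) treat the adaptive Lasso. With i.i.d. covariates one can avoid entropy conditions by splitting the sample, but one then no longer studies the residuals of the fitted model.

We show that a simple order property of the estimator closes this gap. It requires neither an explicit form of the estimator nor its continuity in the data.

A map $\theta$ from a subset of $\mathbb R^n$ to $\mathbb R^n$ is a *$P_0$-function* (Moré and Rheinboldt, 1973) if for all $y\ne y'$ there is an index $j$ with
$$y_j\ne y_j'\quad\text{and}\quad(y_j-y_j')(\theta_j(y)-\theta_j(y'))\ge0.\tag{1.4}$$
This property is preserved by strictly increasing transformations of the individual arguments and by nondecreasing transformations of the individual components. We call $\hat r$ *concordant* if, for fixed covariates, the vector of fitted values is a $P_0$-function of the response vector. In words, one cannot change some of the responses so that each of their fitted values moves strictly in the opposite direction.

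All estimators are assumed jointly measurable, and all classes over which we take suprema are assumed pointwise measurable.

**Lemma 1.** *Let $\rho:\mathbb R\to\mathbb R$ be convex. Let $\mathscr R$ be a class of functions and $\operatorname{pen}$ a real-valued function on $\mathscr R$, neither depending on the responses. Suppose that, for every response vector, $\hat r$ minimizes*
$$\sum_{j=1}^n\rho(Y_j-h(X_j))+\operatorname{pen}(h),\qquad h\in\mathscr R.$$
*If $\rho$ is not strictly convex, suppose also that the fitted vector comes first, among those of all minimizers, in a fixed total order of $\mathbb R^n$. Then $\hat r$ is concordant.*

*Proof.* Suppose (1.4) fails for $y\ne y'$, with fitted vectors $\theta$ and $\theta'$. If $y_j\neq y_j'$, then $y_j-\theta_j'$ and $y_j'-\theta_j$ lie strictly between $y_j-\theta_j$ and $y_j'-\theta_j'$, and the two pairs have the same sum. Hence
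$$\rho(y_j-\theta_j')+\rho(y_j'-\theta_j)\le\rho(y_j-\theta_j)+\rho(y_j'-\theta_j'),$$
with strict inequality for strictly convex $\rho$. If $y_j=y_j'$, equality holds. Sum over $j$ and add the two penalties. For strictly convex $\rho$ this contradicts minimality. Otherwise both fits are minimizers for both response vectors. The rule for ties then gives $\theta=\theta'$, so (1.4) holds after all. □

To state the main result, let the covariates be i.i.d. with distribution $G$, and write $\|a\|$ for the norm in $L_{1+\xi}(G)$. For a class $\mathscr A_n$ contained in the ball $\|a\|\le\delta_n$ we use two measures of complexity,
$$H_n=\Big(\int_0^1\sqrt{1+\log N_{[\,]}(\delta_n\eta^{2/(1+\xi)},\mathscr A_n,L_{1+\xi}(G))}\,d\eta\Big)^2,$$
$$M_n=E\sup_{a\in\mathscr A_n}\Big|\sum_{j=1}^n\sigma_j\Lambda(\varepsilon_j)a(X_j)\Big|.$$
Here the $\sigma_j$ are independent random signs, independent of the data, and
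$$\Lambda(x)=1+\sup_{y\le x}\frac{f(y)}{1-F(y)}+\sup_{y\ge x}\frac{f(y)}{F(y)},\qquad 0<F(x)<1.$$

**Theorem 1.** *Suppose the covariates are i.i.d., $f$ is Hölder with exponent $\xi$, and $\hat r$ is concordant. Let $\mathscr A_n$ be classes of functions bounded by a common constant, with $\|a\|\le\delta_n$ for $a\in\mathscr A_n$ and $P(\hat r-r\in\mathscr A_n)\to1$. Then*
$$\sup_{t\in\mathbb R}|R_n(t)|+\sum_{j=1}^n|\Delta_j|^{1+\xi}=O_p\big(H_n\wedge M_n+n\delta_n^{1+\xi}+n^{1/3}\log n\big).$$
*The covariate space, $G$ and $r$ may depend on $n$.*

The proof is in Section 2. The theorem itself needs no moments of the errors. To see the gain, let $\xi=1$, and let $H_n$ and $n\delta_n^2$ be of order $p$. Bracketing the indicators produces a term of order $n^{1/4}p^{3/4}$, which is negligible for $p=o(n^{1/3})$. Theorem 1 needs only $p=o(n^{1/2})$.

In the next two corollaries the covariates are i.i.d., and $G$ and $r$ are fixed. The first replaces (1.3), which is formally the case $\xi=0$ of (1.5).

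**Corollary 1.** *Suppose $\hat r$ is concordant and $P(\hat r-r\in\mathscr A)\to1$ for a uniformly bounded class $\mathscr A$ with*
$$\int_0^1\sqrt{\log N_{[\,]}(\eta^{2/(1+\xi)},\mathscr A,L_{1+\xi}(G))}\,d\eta<\infty.\tag{1.5}$$
*If $\int|\hat r-r|^{1+\xi}\,dG=o_p(n^{-1/2})$, then (1.1) holds. If the errors also have mean zero and finite variance, then (1.2) holds.*

*Proof.* Let $J(\tau)=\int_0^\tau(1+\log N_{[\,]}(\eta^{2/(1+\xi)},\mathscr A,L_{1+\xi}(G)))^{1/2}\,d\eta$. Put $\delta_n^{1+\xi}=c_nn^{-1/2}$, where $c_n\to0$ so slowly that $c_n\ge J(n^{-1/4})$ and $P(\|\hat r-r\|<\delta_n)\to1$. For $\mathscr A_n=\{a\in\mathscr A:\|a\|<\delta_n\}$ and large $n$ we have
$$H_n\le n^{1/2}J(n^{-1/4})^2/c_n=o(n^{1/2}).$$
Now apply Theorem 1 and Lemma 4. □

**Corollary 2.** *Suppose the errors have mean zero, finite variance and a Lipschitz density. Let $\hat r$ be a least squares estimator over a uniformly bounded class $\mathscr R$ that contains $r$. Then (1.1) and (1.2) hold in each of the following cases.*

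(a) $\int_0^1(\log N_{[\,]}(\eta,\mathscr R,L_2(G)))^{1/2}\,d\eta<\infty$.

(b) *$\mathscr R$ is $G$-Donsker, and $\varepsilon$ and $\Lambda(\varepsilon)$ have finite moments of some order greater than two.*

*Proof.* Put $\mathscr A=\mathscr R-r$ and $\hat a=\hat r-r$. The classes $\{\varepsilon a(X)\}$ and $\{a(X)^2\}$, $a\in\mathscr A$, are Donsker. In case (a) this follows from the bracketing central limit theorem. In case (b) it follows from Theorems 2.9.2 and 2.10.6 of van der Vaart and Wellner (1996).

The least squares property gives
$$\sum_j\hat a(X_j)^2\le2\sum_j\varepsilon_j\hat a(X_j).\tag{1.6}$$
Therefore $\int\hat a^2\,dG=O_p(n^{-1/2})$. By asymptotic equicontinuity at $a=0$, both empirical processes are $o_p(1)$ at $\hat a$. A second use of (1.6) gives $\int\hat a^2\,dG=o_p(n^{-1/2})$.

Case (a) now follows from Lemma 1 and Corollary 1. In case (b), choose $\delta_n=o(n^{-1/4})$ with $P(\|\hat a\|<\delta_n)\to1$, and let $\mathscr A_n=\{a\in\mathscr A:\|a\|<\delta_n\}$. The class $\{\sigma\Lambda(\varepsilon)a(X)\}$ is Donsker by the same multiplier theorem. Donsker classes are asymptotically equicontinuous in mean (van der Vaart and Wellner, 1996, Corollary 2.3.12), so $M_n=o(n^{1/2})$. Apply Theorem 1 and Lemma 4. □

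**Remark 1.** Case (a) covers Hölder balls on $[0,1]^m$ of smoothness $s>m/2$, for every $G$. In case (b), $\Lambda$ is bounded for logistic, Laplace and Student errors, and $\Lambda(x)=O(1+|x|)$ for normal errors. More generally, suppose $E|(f'/f)(\varepsilon)|^q<\infty$ for some $q>2$. Hölder's inequality gives $f\le C(F\wedge(1-F))^{1-1/q}$, so $\Lambda(\varepsilon)$ has moments of all orders below $q$.

For normal errors no function class is needed, and the design may be fixed.

**Theorem 2.** *Suppose the errors are standard normal and $\hat r$ is concordant. Then, for arbitrary covariates independent of the errors and a universal constant $C$,*
$$\sup_{t\in\mathbb R}|R_n(t)|\le4\sum_{j=1}^n\varepsilon_j\Delta_j+C\sum_{j=1}^n\Delta_j^2+O_p(n^{1/3}\log n).$$
*In particular, by (1.6), a least squares estimator over any class containing $r$ satisfies (1.1) whenever $\sum_j\varepsilon_j\Delta_j=o_p(n^{1/2})$.*

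**Remark 2.** We give three applications.

*Best subset selection.* Let the errors be standard normal, and let $r$ be linear in at most $k$ of $m$ covariates. Let $\hat r$ be the best least squares fit using at most $k$ of them. The vector $\Delta$ lies in the span of at most $2k$ columns of the design matrix. By (1.6), $\sum_j\varepsilon_j\Delta_j$ is at most twice the largest squared length of a projection of the error vector onto such a span. This is $O_p(k\log(em))$. Thus (1.2) holds for every design if $k\log(em)=o(n^{1/2})$.

*Neural networks.* Schmidt-Hieber (2020) considers standard normal errors and compositions of functions of $t_i$ variables with effective smoothness $\beta_i^*$. Put $\phi_n=\max_in^{-2\beta_i^*/(2\beta_i^*+t_i)}$. Take the least squares estimator over his bounded sparse ReLU networks, with depth of order $\log n$ and polynomial width. His Corollary 1 gives $E\int(\hat r-r)^2\,dG=O(\phi_n\log^3n)$. For $\delta_n^2=\phi_n\log^4n$, the covering bound in his Lemma 5 gives $H_n=O(n\phi_n\log^3n)$. Hence (1.2) holds if $\beta_i^*>t_i/2$ for all $i$, whatever the fixed number of covariates.

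*Hölder regression.* Let $r$ lie in a known Hölder ball of smoothness $s$ on $[0,1]^m$, and let the errors have mean zero and finite variance. Split the cube into $k^m$ equal cubes, with $k\asymp n^{1/(2s+m)}$. Use least squares over piecewise polynomials of degree $\lceil s\rceil-1$ whose coefficients are multiples of $1/n$ bounded by a large constant. This class approximates $r$ within $O(k^{-s})$ and spans a space of dimension $O(k^m)$, so $\sum_j\Delta_j^2=O_p(k^m)$. Its log-cardinality is $O(k^m\log n)$, so Bernstein's inequality gives $\int(\hat r-r)^2\,dG=O_p(k^m\log n/n)$. Theorem 1 yields (1.2) for every $G$ if $\xi>m/(2s)$. For their smoother, Müller, Schick and Wefelmeyer (2009) require $s>3m/2$, $\xi>m/(2s-m)$, a quasi-uniform design and a moment of order greater than $4s/(2s-m)$.

**Remark 3.** Concordance cannot be dropped. Let $m/2<s\le m$ and $r=0$. Take $G$ uniform on $[0,1]^m$ and standard normal errors. Let $k=\lceil n^{1/(2s+m)}\rceil$, $p=k^m$ and $\delta=k^{-s}$. Choose translates $b_1,\dots,b_p$ of a smooth nonnegative bump with height of order $\delta$, one in each cube of side $1/k$, such that all their partial sums lie in the unit Hölder ball. Put
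$$W_i=\sum_j\big(\mathbf 1[0<\varepsilon_j\le b_i(X_j)]-f(0)b_i(X_j)\big),\qquad \hat r=\sum_i\mathbf 1[W_i>0]\,b_i.$$
This estimator meets all the other assumptions of Corollary 1 with $\xi=1$, and $R_n(0)=\sum_iW_i^+$.

Each $W_i$ has mean $O(\delta)$ and variance of exact order $1/\delta$. The central limit theorem gives
$$ER_n(0)\ge cp\delta^{-1/2}\asymp n\delta^{3/2}\ge c'n^{1/2}.$$
The Efron–Stein inequality gives $\operatorname{Var}R_n(0)=O(n\delta)=o(n)$, so (1.1) fails. In this range of $s$, therefore, no argument that uses only the class and the rate can prove Corollary 2.

**Remark 4.** The order $n^{1/2}$ in Theorem 2 is sharp, in agreement with Mammen (1996). For least squares in a correct linear model of rank $p$, the sum $\sum_j\varepsilon_j\Delta_j$ is chi-square with $p$ degrees of freedom. Thus $p=o(n^{1/2})$ implies (1.1).

Conversely, let $g(x)=e^{-x^2/2}$ and
$$T=\sum_j\big(g(\hat\varepsilon_j)-g(\varepsilon_j)\big)=-\int g'(t)R_n(t)\,dt.$$
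With leverages $h_j$ we have $ET=\sum_j((2-h_j)^{-1/2}-2^{-1/2})\ge p/6$. The Gaussian Poincaré inequality gives $\operatorname{Var}T\le4n$. Hence (1.1) forces $p=o(n^{1/2})$.

**Remark 5.** Truncated versions of concordant estimators are concordant. So are posterior means for any prior under a normal working likelihood with fixed variance, since the fitted vector is then the gradient of a convex function. On the other hand, Lemma 1 does not cover approximate or local minimizers, cross-validated tuning, or local polynomial smoothers.

## 2. Proofs of Theorems 1 and 2

We write $C$ for constants that depend only on $f$ and on the common bound of the classes $\mathscr A_n$. Put $D_n=\sum_j|\Delta_j|^{1+\xi}$ and $\lambda=n^{-1/3}$, and take $n$ so large that $\lambda\le1/6$. Since $\lambda|u|\le|u|^{1+\xi}+\lambda^2$,
$$\lambda\sum_j|\Delta_j|\le D_n+n^{1/3}.\tag{2.1}$$

Given the covariates, the vectors $(\Delta_j\vee0)_j$ and $(\Delta_j\wedge0)_j$ are $P_0$-functions of the errors. Each of $R_n(t)$, $D_n$ and $\sum_j\varepsilon_j\Delta_j$ is the sum of the corresponding quantities for these two vectors. Replacing $a$ by $a\vee0$ or $a\wedge0$ does not increase $H_n$. It at most doubles $M_n$, by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). We may therefore assume that the $\Delta_j$, and the members of $\mathscr A_n$, are all nonnegative or all nonpositive.

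Define
$$S_n(t)=\sum_j\big(\mathbf 1[\varepsilon_j\le t+\Delta_j]-\mathbf 1[\varepsilon_j\le t]-F(t+\Delta_j)+F(t)\big).$$
By Lemma 3 there is a deterministic set $\mathscr T$ of at most $3n^2$ points with
$$\sup_{t\in\mathbb R}|R_n(t)|\le\max_{t\in\mathscr T}|S_n(t)|+CD_n+O_p(\log n).\tag{2.2}$$

*Proof of Theorem 1.* The variables $U_j=F(\varepsilon_j)$ are uniform, and $\varepsilon_j=F^{-1}(U_j)$ almost surely. The quantile function $F^{-1}$ is strictly increasing. Let $\pi(y)$ be the point of $[1/n,1-1/n]$ nearest to $F(y)$. For $x,v\in(0,1)$ define
$$k_+(x,v)=-\log(1-x\wedge v),\qquad k_-(x,v)=\log(x\vee v).$$
We first replace the indicators by these continuous functions.

Fix $t\in\mathscr T$ and put
$$V_j=\pi(t+\Delta_j),\qquad g_j=\mathbf 1[U_j\le V_j]-\mathbf 1[U_j\le\pi(t)],$$
$$N=\sum_jg_j,\qquad \nu=\sum_j(V_j-\pi(t)).$$
If $1/n<U_j\le1-1/n$, then $\mathbf 1[\varepsilon_j\le y]=\mathbf 1[U_j\le\pi(y)]$ for all $y$. The expected number of other indices is two, and $|\pi-F|\le1/n$. Hence
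$$S_n(t)=N-\nu+O_p(1)\quad\text{uniformly in }t.\tag{2.3}$$
Let
$$\psi_t^\pm(x,u)=k_\pm(x,\pi(t+u))-k_\pm(x,\pi(t))-\pi(t+u)+\pi(t),$$
$$Z_t^\pm=\sup_{a\in\mathscr A_n}\Big|\sum_j\psi_t^\pm(U_j,a(X_j))\Big|.$$

Given the covariates, $(V_j)_j$ is a $P_0$-function of $(U_j)_j$. Apply Corollary 3 conditionally, with $z=3\log n$. As the $g_j$ have a common sign, $\sum_j|g_j|=|N|\le|N-\nu|+|\nu|$. Thus, with probability tending to one, all $t\in\mathscr T$ satisfy
$$|N-\nu|\le Z_t^++Z_t^-+\lambda|N-\nu|+\lambda|\nu|+3n^{1/3}\log n.$$
We have $|\nu|\le C\sum_j|\Delta_j|$. Together with (2.1)–(2.3) this gives
$$\sup_t|R_n(t)|\le2\max_{t\in\mathscr T}(Z_t^++Z_t^-)+CD_n+O_p(n^{1/3}\log n).\tag{2.4}$$

Next we bound expectations. Put $A_n=H_n\wedge M_n+n\delta_n^{1+\xi}$, and write
$$\|W\|_B^2=2E(e^{|W|}-1-|W|)$$
for the squared Bernstein "norm". The members of $\mathscr A_n$ take values in a fixed compact interval $I_0$ with zero as an endpoint. For $u\in I_0$, let $\gamma(x,u)$ be any of the functions
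$$k_\pm(x,\pi(t+u))-k_\pm(x,\pi(t)),\qquad\pi(t+u)-\pi(t),\qquad|u|^{1+\xi}.$$
Each is monotone in $u$ and vanishes at $u=0$. With $U=F(\varepsilon)$, each satisfies
$$\|(\gamma(U,u)-\gamma(U,u'))/2\|_B^2\le C|u-u'|^{1+\xi},\tag{2.5}$$
$$|\gamma(U,u)-\gamma(U,u')|\le C\Lambda(\varepsilon)|u-u'|.\tag{2.6}$$
For the functions involving $k_\pm$ this is Lemma 2. The other two are nonrandom and Lipschitz on $I_0$. We claim that
$$E\sup_{a\in\mathscr A_n}\Big|\sum_j\big(\gamma(U_j,a(X_j))-E\gamma(U,a(X))\big)\Big|\le CA_n.\tag{2.7}$$

Symmetrization, contraction and (2.6) bound the left side by $CM_n$. For the bound in terms of $H_n$ we use Lemma 3.4.3 of van der Vaart and Wellner (1996). It says that, for a class $\mathscr F$ whose Bernstein norms are less than $\tau$, the expected supremum of the centered sums is at most
$$C(n^{1/2}J+J^2/\tau^2),\qquad J=\int_0^\tau\sqrt{1+\log N_{[\,]}(\eta,\mathscr F,\|\cdot\|_B)}\,d\eta.$$
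Take $\mathscr F=\{\gamma(U,a(X))/2:a\in\mathscr A_n\}$ and $\tau=C_1\delta_n^{(1+\xi)/2}$ with $C_1$ large. By (2.5) and the independence of $U$ and $X$, the Bernstein norms are less than $\tau$. Brackets for $\mathscr A_n$ may be truncated to $I_0$. By monotonicity and (2.5), a bracket of size $\delta_n\eta^{2/(1+\xi)}$ then yields a bracket for $\mathscr F$ of size less than $\tau\eta$. Hence $J\le\tau H_n^{1/2}$, and the expected supremum is at most
$$C\big((n\tau^2H_n)^{1/2}+H_n\big)\le C(n\delta_n^{1+\xi}+H_n).$$
This proves (2.7).

Taking $\gamma=|u|^{1+\xi}$ in (2.7) gives $D_n=O_p(A_n)$. The variables $\psi_t^\pm(U,a(X))$ have mean zero by Lemma 2, so (2.7) also gives $EZ_t^\pm\le CA_n$. These variables are bounded by $1+\log n$. Their variances are at most $C\delta_n^{1+\xi}$, by (2.5) and $EW^2\le\|W\|_B^2$. Talagrand's inequality (see Bousquet, 2002) shows that, with probability at least $1-e^{-z}$,
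$$Z_t^\pm\le2EZ_t^\pm+C(n\delta_n^{1+\xi}z)^{1/2}+Cz\log n.$$
With $z=3\log n$ we obtain $\max_{t\in\mathscr T}Z_t^\pm=O_p(A_n+\log^2n)$. The theorem now follows from (2.4). □

*Proof of Theorem 2.* Here $\xi=1$, and $f$ and $F$ are standard normal. Fix $t\in\mathscr T$ and put
$$\Gamma(u)=F(t+(1+2\lambda)u)-F(t+2\lambda u),$$
$$b(x,u)=\mathbf 1[x\le t+u]-\mathbf 1[x\le t]-\Gamma(u).$$
Then $|b|\le1$, $|\Gamma(u)|\le|u|$ and $|\Gamma(u)-F(t+u)+F(t)|\le u^2$. For either sign,
$$q(x,u)=f(x+2\lambda u)(1\pm\lambda b(x,u))$$
is a positive density in $x$ and is right-continuous in $u$. Write $w=x+2\lambda u$ and $c(w,y)=F(w\wedge y)-F(w)F(y)$. The distribution function of $q(\cdot,u)$ is
$$Q(x,u)=F(w)\pm\lambda\big(c(w,t+(1+2\lambda)u)-c(w,t+2\lambda u)\big).$$

We check that $Q$ is nondecreasing in $u$. First,
$$|\partial_yc(w,y)|=f(y)\,|\mathbf 1[y<w]-F(w)|\le f(w).$$
By symmetry it suffices to verify this for $w\ge0$. For $y\ge w$ it follows from $f(y)\le f(w)$, and for $y<w$ from $1-F(w)\le e^{-w^2/2}$. Consequently, for $x\ne t$ and $u\ne x-t$,
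$$\partial_uQ(x,u)\ge\lambda f(w)\big(2(1-\lambda)-(1+4\lambda)\big)=\lambda(1-6\lambda)f(w)\ge0.$$
Continuity gives monotonicity for all $x$.

Proposition 1, applied conditionally on the covariates, now yields
$$E\prod_j(1\pm\lambda b_j)\exp(-2\lambda\varepsilon_j\Delta_j-2\lambda^2\Delta_j^2)\le1,\qquad b_j=b(\varepsilon_j,\Delta_j).$$
Use Markov's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. With probability at least $1-6/n$, all $t\in\mathscr T$ satisfy
$$\Big|\sum_jb_j\Big|\le2\sum_j\varepsilon_j\Delta_j+2\lambda D_n+\lambda\sum_jb_j^2+3n^{1/3}\log n.$$
The numbers $b_j+\Gamma(\Delta_j)$ have a common sign, so $\sum_jb_j^2\le|\sum_jb_j|+2\sum_j|\Delta_j|$. Move $\lambda|\sum_jb_j|$ to the left side and use (2.1). This gives
$$|S_n(t)|\le\Big|\sum_jb_j\Big|+D_n\le4\sum_j\varepsilon_j\Delta_j+CD_n+Cn^{1/3}\log n.$$
The theorem follows from (2.2). □

## 3. Auxiliary results

The following inequality is the basis of both theorems. It is an elementary relative of the change of variables formulas for monotone shifts of Gaussian measures in Üstünel and Zakai (2000). The use of (1.4) to obtain injectivity goes back to Moré and Rheinboldt (1973). Unlike Stein identities such as those of Bellec and Zhang (2021), it involves no derivative of the estimator.

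**Proposition 1.** *Let $I$ be an open interval and $\theta:I^n\to\mathbb R^n$ a Borel $P_0$-function. For each real $u$, let $q(\cdot,u)$ be a positive probability density on $I$ with distribution function $Q(\cdot,u)$. Suppose that, for each $x$, $Q(x,u)$ is nondecreasing in $u$ and $q(x,u)$ is right-continuous in $u$. Then*
$$\int_{I^n}\prod_{j=1}^nq(x_j,\theta_j(x))\,dx\le1.$$

*Proof.* Suppose first that $\theta$ takes countably many values. For each value $v$, let $B_v=\{x:\theta(x)=v\}$ and $T_v(x)=(Q(x_j,v_j))_j$. The map $T_v$ is a homeomorphism from $I^n$ onto $(0,1)^n$. It carries the density $\prod_jq(x_j,v_j)$ to the uniform density. Our integral therefore equals the sum of the Lebesgue measures of the sets $T_v(B_v)$.

It suffices to show that these sets are disjoint. Let $x\in B_v$ and $x'\in B_{v'}$ with $v\ne v'$, so that $x\ne x'$. By (1.4), after interchanging the two points if necessary, some $j$ has $x_j>x_j'$ and $v_j\ge v_j'$. Then
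$$Q(x_j,v_j)>Q(x_j',v_j)\ge Q(x_j',v_j'),$$
and hence $T_v(x)\ne T_{v'}(x')$.

In general, round each component of $\theta$ up to a multiple of $2^{-l}$. This gives countably valued $P_0$-functions that decrease to $\theta$ as $l\to\infty$. Right-continuity and Fatou's lemma complete the proof. □

The increments of $k_+(U,\cdot)$ and $k_-(U,\cdot)$ are those of the forward and backward compensators of the process $v\mapsto\mathbf 1[U\le v]$. Such compensators are familiar from the martingale approach of Khmaladze (1981). The next result says that the components of a $P_0$-function behave like stopping times as far as one-sided exponential bounds are concerned.

**Corollary 3.** *Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Let $(V_j)_j$ be a Borel $P_0$-function of them, with components in a compact subinterval of $(0,1)$. Fix $w\in(0,1)$ and put $g_j=\mathbf 1[U_j\le V_j]-\mathbf 1[U_j\le w]$. For $0<\lambda\le1/2$ and $z>0$, each of the two inequalities*
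$$\pm\sum_j\big(g_j-k_\pm(U_j,V_j)+k_\pm(U_j,w)\big)\le\lambda\sum_j|g_j|+\frac z\lambda$$
*holds with probability at least $1-e^{-z}$.*

*Proof.* Write $K_\pm(x,v)=k_\pm(x,v)-k_\pm(x,w)$ and $g(x,v)=\mathbf 1[x\le v]-\mathbf 1[x\le w]$. Define
$$Q_+(x,v)=1-(1-x)e^{-\lambda K_+(x,v)},\qquad Q_-(x,v)=xe^{\lambda K_-(x,v)}.$$
Both are nondecreasing in $v$, and they tend to $0$ and $1$ at the ends of $(0,1)$. Apart from $x=v$ and $x=w$, we have $\partial_xK_+=g/(1-x)$ and $\partial_xK_-=-g/x$. Hence $Q_\pm(\cdot,v)$ has the positive density
$$q_\pm(x,v)=(1\pm\lambda g(x,v))\,e^{\mp\lambda K_\pm(x,v)},$$
which is right-continuous in $v$. Extend these families to all real $v$ by using the nearest point of the compact subinterval. Proposition 1 and the inequality $\log(1\pm\lambda g)\ge\pm\lambda g-\lambda^2|g|$ give
$$E\exp\Big(\pm\lambda\sum_j\big(g_j-K_\pm(U_j,V_j)\big)-\lambda^2\sum_j|g_j|\Big)\le1.$$
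Apply Markov's inequality. □

**Lemma 2.** *Let $U=F(\varepsilon)$, and for $y<y'$ put $W_\pm=k_\pm(U,\pi(y'))-k_\pm(U,\pi(y))$. Then*
$$EW_\pm=\pi(y')-\pi(y),\qquad0\le W_\pm\le\Lambda(\varepsilon)(y'-y),\qquad\|W_\pm/2\|_B^2\le C(y'-y)^{1+\xi}.$$

*Proof.* The first two statements follow from
$$W_+=\int_{\pi(y)}^{\pi(y')}\frac{\mathbf 1[U>v]}{1-v}\,dv,\qquad W_-=\int_{\pi(y)}^{\pi(y')}\frac{\mathbf 1[U<v]}{v}\,dv,$$
using the substitution $v=F(x)$ for the second statement.

For the third we treat $W_+$. The case of $W_-$ follows by reflection, since $k_-(x,v)=-k_+(1-x,1-v)$. Put $\alpha=1-\pi(y)$ and $\beta=1-\pi(y')$. Then $W_+\le\log(\alpha/\beta)$, and $P(W_+>x)=\alpha e^{-x}$ for $0\le x<\log(\alpha/\beta)$. Therefore
$$\|W_+/2\|_B^2=\int_0^{\log(\alpha/\beta)}(e^{x/2}-1)\alpha e^{-x}\,dx=(\sqrt\alpha-\sqrt\beta)^2.$$
The right side does not decrease when $\pi$ is replaced by $F$. Write $u=y'-y$ and $F(y')-F(y)=hu$, where we may assume $h>0$. Then
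$$\|W_+/2\|_B^2\le\frac{h^2u^2}{1-F(y)}\le hu.$$
This suffices if $h\le u^\xi$.

Now let $h>u^\xi$, and choose $y_0\in[y,y']$ with $f(y_0)=h$. By Hölder continuity, $f\ge h/2$ on $[y_0,y_0+ch^{1/\xi}]$ for some $c>0$ depending only on $f$. Thus $1-F(y)\ge ch^{1+1/\xi}/2$. The middle term above is then at most $Cu^2h^{1-1/\xi}\le Cu^{1+\xi}$. □

**Lemma 3.** *There is a deterministic set $\mathscr T$ of at most $3n^2$ points such that (2.2) holds for arbitrary random variables $\Delta_1,\dots,\Delta_n$.*

*Proof.* Hölder continuity gives $|R_n(t)-S_n(t)|\le CD_n$. Let $F_*$ be the average of the functions $F(\cdot+l/n)$, $l=-n,\dots,n$. With $K=n(2n+1)$, choose $-\infty=t_0<\dots<t_K=\infty$ such that $F_*(t_i)=i/K$, and let $\mathscr T$ consist of the finite $t_i$. Then $F(t_i+l/n)-F(t_{i-1}+l/n)\le1/n$ for each $l$. Since $f$ is bounded,
$$F(t_i+u)-F(t_{i-1}+u)\le C/n,\qquad|u|\le1.$$

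Put $B(t)=nF_n(t)+\sum_jF(t+\Delta_j)$. Both $B$ and $S_n+B$ are nondecreasing, and $S_n(\pm\infty)=0$. Hence
$$\sup_t|S_n(t)|\le\max_{t\in\mathscr T}|S_n(t)|+\max_i\big(B(t_i)-B(t_{i-1})\big).$$
The increments of $nF_n$ are binomial with mean at most one, so their maximum is $O_p(\log n)$. The increments of $\sum_jF(\cdot+\Delta_j)$ are at most $C+\#\{j:|\Delta_j|>1\}\le C+D_n$. □

**Lemma 4.** *Suppose the errors have mean zero and finite variance, and $D_n=o_p(n^{1/2})$. Then (1.1) and (1.2) are equivalent.*

*Proof.* Let $\bar\Delta$ be the average of the $\Delta_j$, and let $c=\bar\varepsilon-\bar\Delta$ be the average residual. Then
$$\hat F(t)=F_n(t+c)+f(t+c)\bar\Delta+R_n(t+c)/n.$$
By Jensen's inequality and $\bar\varepsilon=O_p(n^{-1/2})$, both $|\bar\Delta|^{1+\xi}$ and $|c|^{1+\xi}$ are $o_p(n^{-1/2})$. Asymptotic equicontinuity of the empirical process of the errors and Hölder continuity of $f$ give, uniformly in $t$,
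$$F_n(t+c)+f(t+c)\bar\Delta=F_n(t)+f(t)(c+\bar\Delta)+o_p(n^{-1/2}).$$
Since $c+\bar\Delta=\bar\varepsilon$, the assertion follows. □

## References

[1] M. G. Akritas and I. Van Keilegom (2001). Non-parametric estimation of the residual distribution, *Scand. J. Statist.* **28**, 549–567.

[2] P. C. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference, *Ann. Statist.* **49**, 1864–1903.

[3] O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris* **334**, 495–500.

[4] A. Chatterjee, S. Gupta and S. N. Lahiri (2015). On the residual empirical process based on the ALASSO in high dimensions and its functional oracle property, *J. Econometrics* **186**, 317–324.

[5] G. Chen and R. A. Lockhart (2001). Weak convergence of the empirical process of residuals in linear models with many parameters, *Ann. Statist.* **29**, 748–762.

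[6] E. V. Khmaladze (1981). Martingale approach in the theory of goodness-of-fit tests, *Theory Probab. Appl.* **26**, 240–257.

[7] M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*, Springer, Berlin.

[8] E. Mammen (1996). Empirical process of residuals for high-dimensional linear models, *Ann. Statist.* **24**, 307–335.

[9] J. Moré and W. Rheinboldt (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings, *Linear Algebra Appl.* **6**, 45–68.

[10] U. U. Müller, A. Schick and W. Wefelmeyer (2007). Estimating the error distribution function in semiparametric regression, *Statist. Decisions* **25**, 1–18.

[11] U. U. Müller, A. Schick and W. Wefelmeyer (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates, *Statist. Probab. Lett.* **79**, 957–964.

[12] N. Neumeyer and I. Van Keilegom (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing, *J. Multivariate Anal.* **101**, 1067–1078.

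[13] J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function, *Ann. Statist.* **48**, 1875–1897.

[14] A. S. Üstünel and M. Zakai (2000). *Transformation of Measure on Wiener Space*, Springer, Berlin.

[15] A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
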